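# OPT in LDQL: The Price of Separating Navigation from Querying

Claude

*Autonomous unpublished manuscript*

**Abstract.** LDQL, the Linked Data query language of Hartig and Pérez, keeps two tasks apart: a navigation expression selects documents, and a SPARQL pattern is evaluated over them. Results can then be joined, united and projected, but OPT is available only inside patterns. We ask whether this design loses anything, and whether a stronger navigation language could make up for the loss. For finite Webs, seed-independent operands, and patterns without string functions or aggregation, the answer depends on the variables shared by the operands of OPT. If they share at most one variable, always bound to dereferenceable URIs, LDQL can express their OPT. With two such variables it cannot in general, and it cannot express connectivity either; a complement operator for navigation repairs this case. With three, no navigation language that is invariant under renaming of URIs suffices (for patterns without order comparisons). With a single variable that may be bound to a literal, no navigation language suffices at all, even if it is uncomputable and even if patterns may use order comparisons and property paths. Each counterexample is a property path query with one OPT. Hence, contrary to an earlier statement, LDQL does not subsume SPARQL with property paths under context-based semantics.

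## 1 Introduction

Data published according to the Linked Data principles is spread over documents that a client obtains by looking up URIs. A query over such data has to say which documents matter and what is to be computed from them. Hartig and Pérez [8] designed LDQL around the idea that these two things should be said separately. A basic LDQL query is a pair $\langle L,P\rangle$ in which $L$ selects documents and $P$ is a SPARQL pattern over the selection. They take $L$ to be a *link path expression*, and they point out that any other way of selecting documents could take its place.

We ask what this separation costs. Navigation can follow paths of any length, but it hands the pattern only a set of documents, with no record of how each was reached. The pattern has negation, through OPT, but cannot navigate. The operators that combine basic queries are all positive. Is the OPT of two LDQL queries nevertheless an LDQL query? If it is not, is the fault in link path expressions, or in the form $\langle L,P\rangle$ itself?

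Our main contribution is to show that the fault is in the form. We give a short query that cannot be expressed *whatever* functions are allowed for $L$. It lists the topics of a person $r$ and adds, where there is one, a contact of $r$ who has the topic and who directly or indirectly knows someone who has it. The result survives the addition of order comparisons and property paths to $P$.

Our second contribution is to locate the point at which expressibility is lost. Call a URI *live* if it can be looked up. Under the conventions of Section 2, the outcome is as follows.

| Variables shared by the operands | Is OPT always expressible in LDQL? | With another navigation language? |
|---|---|---|
| at most one, live | yes (Theorem 1) | not needed |
| two, live | no (Theorem 3) | yes, with complement (Theorem 1) |
| three, live | no | not with any renaming-invariant one (Theorem 4) |
| one, possibly a literal | no | not with any (Theorem 5) |

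The second row is a matter of symmetry breaking. If patterns may compare URIs, that case becomes expressible on the Webs in which every live URI, apart from a fixed finite set, is mentioned by another one (Corollary 1).

These results correct a statement in [8]. Its Section 4.1 announces that LDQL is strictly more expressive than the property-path-based SPARQL queries of Hartig and Pirrò [9], which may contain OPT. The simulation proved there [8, Theorem 2] covers single property path patterns and is not affected. For whole queries, the two languages are incomparable.

The closest earlier limitation of LDQL that we know of is due to Bogaerts et al. [3], who show that it cannot simulate certain publisher-defined specifications of subwebs. Their result concerns what link path expressions can select, whereas Theorems 4 and 5 range over other selection mechanisms as well. The effect of negation on navigational languages has been studied for calculi of binary relations [6] and for logics with unary or guarded negation [4,5]. The weaker languages in those comparisons restrict negation everywhere. LDQL allows unrestricted negation over recursively selected datasets, so it calls for different arguments. Our tools are classical: Gaifman locality [7], the comparison of one cycle with two [11], the fooling set for set disjointness [10], and weak colorings [12].

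Section 2 fixes the data model and the languages. Section 3 makes the question precise and provides two lemmas. Sections 4 and 5 contain the positive and the negative results, and Section 6 concludes. Complete proofs are in the Appendix.

## 2 Data Model and Query Languages

RDF *terms* are URIs, blank nodes and literals, and $\mathcal U$ is the infinite set of URIs. A *Web of Linked Data* $W$ has a partial function from URIs to documents, each of which holds a finite set of RDF triples [8]. The URIs in the domain $\Delta_W$ of this function are **live**, and all other URIs are **dead**. We assume that $\Delta_W$ is finite and nonempty.

For live $u$, let $\mathrm{doc}(u)$ be the set of triples retrieved by looking up $u$. We say that $u$ **mentions** the terms that occur in $\mathrm{doc}(u)$. For a set $X$ of URIs, $\mathrm{dataset}_W(X)$ has a named graph $\langle u,\mathrm{doc}(u)\rangle$ for each live $u\in X$, and the union of these graphs as its default graph.

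### 2.1 LDQL

*Patterns* are built from triple patterns and the empty pattern $\{\}$ with AND, UNION, OPT, GRAPH, FILTER, and BIND of a constant or variable, under set semantics [2]. Filter conditions are Boolean combinations of equalities and bound-tests. Recall that $\Omega_1\ \mathsf{OPT}\ \Omega_2$ consists of $\Omega_1\Join\Omega_2$ and of those mappings in $\Omega_1$ that are compatible with no mapping in $\Omega_2$.

Queries $q$ and link path expressions (LPEs) $e$ have the syntax

$$q ::= \langle e,P\rangle \mid (\mathsf{SEED}\ U\ q)\mid(\mathsf{SEED}\ ?v\ q)\mid (q\ \mathsf{AND}\ q)\mid(q\ \mathsf{UNION}\ q)\mid\pi_Y q,$$

$$e ::= \varepsilon\mid lp\mid e/e\mid (e\,|\,e)\mid e^*\mid[e]\mid\langle ?v,q\rangle ,$$

where $U$ is a finite set of URIs and $Y$ a finite set of variables. A query is evaluated from a finite set $S$ of seed URIs. The result $[\![\langle e,P\rangle]\!]^S_W$ is the result of $P$ over $\mathrm{dataset}_W(\bigcup_{u\in S}[\![e]\!]^u_W)$. The operators AND, UNION and $\pi$ are join, union and projection, and

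$$[\![\mathsf{SEED}\ U\ q]\!]^S_W=[\![q]\!]^U_W,\qquad [\![\mathsf{SEED}\ ?v\ q]\!]^S_W=\bigcup_{u\in\mathcal U}\big([\![q]\!]^{\{u\}}_W\Join\{\{?v\mapsto u\}\}\big).$$

The value $[\![e]\!]^u_W$ of an LPE is a set of URIs, and it is empty if $u$ is dead. For live $u$ it is defined as follows.

- $\varepsilon$ returns $u$, and $[e]$ returns $u$ if $e$ returns anything.
- A link pattern $lp$ is a triple of constants, wildcards and symbols $+$, where $+$ stands for $u$. It returns the live URIs in wildcard positions of the matching triples of $\mathrm{doc}(u)$.
- The operators $/$, $|$ and $^*$ are composition, union and reflexive transitive closure.
- $\langle ?v,q\rangle$ returns the URIs bound to $?v$ in $[\![q]\!]^{\{u\}}_W$.

We write LDQL$^<$ for the extension in which filters may also compare two URIs, or two literals, under fixed linear orders. Such comparisons are allowed only where this superscript appears.

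### 2.2 Property Path Queries

Write $u\xrightarrow{p}v$ if $u$ is live and $\langle u,p,v\rangle\in\mathrm{doc}(u)$. Under context-based semantics [9], in the set version of [8], a *PP-pattern* $\langle\alpha,pe,\beta\rangle$ matches the endpoints of the paths of such edges whose labels fit the regular expression $pe$. We only need expressions that exclude the empty word, and we write $p^+$ for $p/p^*$. *PP-based queries* combine PP-patterns with AND, UNION and OPT.

As in [8, Theorem 2], a query $q$ **expresses** a function $Q$ on Webs if $[\![q]\!]^\emptyset_W=Q(W)$ for all $W$. Any other fixed seed set can be supplied with SEED. That theorem shows that LDQL expresses every PP-pattern, and hence every AND-UNION combination of PP-patterns.

**Example 1.** Let $r$ be the URI of a person, and read $p$ as "knows" and $t$ as "has topic". The query from the introduction is

$$R_{\rm lit}=\langle r,t,?x\rangle\ \mathsf{OPT}\ \big(\langle r,p,?y\rangle\ \mathsf{AND}\ \langle ?y,t,?x\rangle\ \mathsf{AND}\ \langle ?y,p^+/t,?x\rangle\big).$$

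It can be executed by following links from $r$.

## 3 Navigation Languages and Interfaces

We first say what it means to replace LPEs by an arbitrary formalism.

**Definition 1.** A **selector** $\sigma$ assigns to every Web $W$ and every $S\subseteq\Delta_W$ a set $\sigma_W(S)\subseteq\Delta_W$. A **navigation language** $\mathcal N$ is any set of selectors that includes those defined by LPEs. The language LDQL$[\mathcal N]$ has the query operators of LDQL and basic queries $\langle\sigma,P\rangle$ with $\sigma\in\mathcal N$. From seeds $S$, such a query evaluates $P$ over $\mathrm{dataset}_W(\sigma_W(S\cap\Delta_W))$.

A selector may inspect the entire Web, including the spelling of URIs, and it need not be computable. As in LDQL, dead seeds are ignored.

An *automorphism* of $W$ is a permutation $g$ of the terms that preserves their sorts and $\Delta_W$, and satisfies $\mathrm{doc}(gu)=g(\mathrm{doc}(u))$. A selector is **generic** if there is a finite set of constants such that $\sigma_W(gS)=g\,\sigma_W(S)$ for all $W$, $S$ and automorphisms $g$ that fix these constants. A navigation language is generic if all its selectors are. This is the case for LPEs, and for any formalism that treats URIs other than its constants as opaque names.

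**Definition 2.** A query is **seed-free** if its result does not depend on the seeds. The **interface** of two seed-free queries is the set of variables that each of them binds in some answer over some Web. It is **live** if every answer of either query binds all these variables to live URIs. A language is **$k$-closed** if it expresses $q_1\ \mathsf{OPT}\ q_2$ whenever $q_1,q_2$ are seed-free queries of the language with a live interface of size at most $k$.

Our negative results rest on a normal form. A **rule** has finitely many *rule variables*, a *body* and a *head*. The body is a conjunction of atoms $x=x'$, atoms $\mathrm{uri}(x)$, and *pattern atoms* $\langle\sigma,P\rangle[s;\theta]$. In a pattern atom, the seed $s$ is a finite set of URIs or a singleton $\{x\}$, and $\theta$ maps some variables of $P$ to rule variables. A valuation $\nu$ of the rule variables by terms satisfies this atom if $\nu\circ\theta\in[\![\langle\sigma,P\rangle]\!]_W^{\nu(s)}$. The head is a map $\eta$ from some query variables to rule variables, and a valuation that satisfies the body *produces* the mapping $\nu\circ\eta$.

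**Lemma 1.** *Let $q$ be a query of LDQL$^<[\mathcal N]$, and let $s$ be a finite set of URIs or $\{x_0\}$. There is a finite set of rules that produce exactly the answers of $q$ from $s$, over every Web and for every URI given as the value of $x_0$. Their pattern atoms use only basic subqueries of $q$. Every rule variable other than $x_0$ occurs in a uri atom or in the range of some $\theta$.*

Call a Web **plain** if every triple in every $\mathrm{doc}(u)$ has subject $u$ and predicate $p$ or $t$. Fix a finite set $C$ that contains $r,p,t$ and all constants of the query under discussion. For plain $W$ and $X\subseteq\Delta_W$, let $\mathfrak A(W,X)$ be the structure whose universe consists of $C$, $\Delta_W$ and the terms occurring in $W$. It has binary relations $E_p,E_t$ for the edges of $W$, and unary relations for $X$, for $\Delta_W$ and for each element of $C$. For LDQL$^<$ it also has the order.

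**Lemma 2.** *For every pattern $P$ with constants in $C$ and every finite set $Y$ of variables, there is a first-order formula that, for all plain $W$ and all $X\subseteq\Delta_W$, defines in $\mathfrak A(W,X)$ the answers with domain $Y$ of $P$ over $\mathrm{dataset}_W(X)$.*

## 4 When OPT Can Be Expressed

Let LDQL$^\neg$ be LDQL with one more LPE constructor $\neg e$, which returns $\Delta_W\setminus[\![e]\!]^u_W$ from a live $u$. Its selectors are generic.

**Theorem 1.** *LDQL and LDQL$^<$ are 1-closed, and LDQL$^\neg$ is 2-closed.*

*Proof (Sketch).* It suffices to complement the projection of $q_2$ onto the interface. A live URI can serve as the context of a navigation that tests it, and a pattern can detect that this navigation selected nothing. A binary relation on live URIs is an LPE, which $\neg$ complements. ∎

Often LDQL can do without $\neg$, because a pattern can notice that a URI is mentioned in the dataset but has not been selected.

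**Example 2.** Suppose that $r$ is a sitemap that mentions every live URI. From a context $u$, select $r$ together with everything reachable from $u$. A live URI $v\ne r$ is then unreachable from $u$ exactly if it occurs in the dataset but is not the name of a graph.

Several sets of documents can share the role of the sitemap.

**Definition 3.** A class of Webs **has directories** in a language if there are a finite set $U_0$ of URIs and seed-free queries $K_1,\dots,K_h$ of that language, each returning a set of live URIs, with the following property. In every Web of the class, for every live $v\notin U_0$, some $K_i$ returns a URI that mentions $v$ and does not return $v$.

This is a definable, directed version of a weak coloring in the sense of Naor and Stockmeyer [12].

**Theorem 2.** *LDQL is 2-closed over every class of Webs that has directories in LDQL. The same holds with LDQL$^<$ in both places.*

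Call a Web **$U_0$-linked** if every live URI outside $U_0$ is mentioned by a different live URI. Every Web obtained by crawling from $U_0$ has this property.

**Corollary 1.** *For every finite $U_0$, LDQL$^<$ is 2-closed over the $U_0$-linked Webs.*

*Proof (Sketch).* Let the parent of $v$ be the least other URI that mentions $v$. The parity of the longest increasing chain of parents, or that of the longest decreasing chain, distinguishes $v$ from its parent. ∎

## 5 When OPT Cannot Be Expressed

Each query in this section is the OPT of two conjunctions of PP-patterns. Thus both operands are expressible in LDQL.

### 5.1 Two Live Variables

The following query has the live interface $\{?x,?y\}$:

$$R_2=\big(\langle ?x,p,?x'\rangle\ \mathsf{AND}\ \langle ?y,p,?y'\rangle\big)\ \mathsf{OPT}\ \big(\langle ?x,p^+,?y\rangle\ \mathsf{AND}\ \langle ?y,p,?z\rangle\big).$$

**Theorem 3.** *LDQL expresses neither $R_2$, nor non-reachability between live URIs along $p$-edges, nor connectivity of the graph of $p$-edges. In particular, it is not 2-closed.*

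*Proof (Sketch).* We compare one cycle of large prime length with two such cycles. By induction, an LPE selects either a bounded neighborhood of its context, or almost all of its own cycle, or almost everything. A pattern cannot count the cycles in any of these selections. ∎

The Webs in this proof are $\emptyset$-linked, so the order cannot be dropped from Corollary 1.

### 5.2 Three Live Variables

The next query lists triples of contacts of $r$ and adds, where possible, someone whom all three can reach. Here $\bigwedge$ denotes iterated AND, and the variables $?y_i$ only serve to make the interface live.

$$R_3=\Big(\bigwedge_{i=1}^3\big(\langle r,p,?x_i\rangle\ \mathsf{AND}\ \langle ?x_i,p,?y_i\rangle\big)\Big)\ \mathsf{OPT}\ \Big(\bigwedge_{i=1}^3\langle ?x_i,p^+,?z\rangle\Big).$$

**Theorem 4.** *If $\mathcal N$ is generic, then LDQL$[\mathcal N]$ does not express $R_3$. In particular, it is not 3-closed.*

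*Proof (Sketch).* The contacts of $r$ are the nonzero linear functionals on $\mathbb F_2^n$. A long path leads from a functional $f$ to each vector $v$ with $f(v)=1$. Three distinct contacts have no common descendant exactly if they sum to zero. A generic selector has only one context URI, and the symmetries of the Web hide linear dependence from it. The long paths hide it from patterns. Hence a valuation that satisfies a rule can be moved into linearly independent position. ∎

### 5.3 One Variable Bound to a Literal

A literal can neither be a context nor be selected. This leads to a lower bound with no assumption on the selectors.

**Theorem 5.** *There is no navigation language $\mathcal N$ for which LDQL$^<[\mathcal N]$ expresses $R_{\rm lit}$.*

*Proof (Sketch).* We use $n$ long parallel paths and a literal for each pair $A,B\subseteq\{1,\dots,n\}$. The literal is attached to the starts of the paths in $A$ and to the ends of those in $B$. Then $R_{\rm lit}$ tests whether $A$ and $B$ are disjoint. A query has only polynomially many choices of seeds. For each choice, locality covers the accepted pairs by boundedly many rectangles. Disjointness needs $2^n$ rectangles. ∎

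Conversely, some LDQL query cannot be expressed by a PP-based query [8, Theorem 1]. We obtain the following.

**Corollary 2.** *LDQL and PP-based SPARQL queries under context-based semantics have incomparable expressive power.*

### 5.4 Property Paths inside Patterns

One might hope to close the gap on the other side of the pair, by letting $P$ contain SPARQL 1.1 property paths, evaluated as usual over the active graph. This does not help either.

**Proposition 1.** *Theorems 4 and 5 remain true if patterns may contain property paths.*

*Proof (Sketch).* We add to every document all possible statements about other subjects. Context-based semantics ignores these statements, while every path pattern over a single graph of a dataset becomes first-order definable. ∎

## 6 Concluding Remarks and Future Work

Passing a set of documents from a navigation to a pattern is enough to negate a property of one live URI. It is enough for a pair of live URIs if symmetry can be broken or navigation can be complemented. For triples no generic navigation language is enough, and for literals none is. The practical consequence is that OPT should be an operator on LDQL queries themselves. With it, [8, Theorem 2] immediately yields the intended simulation of queries built with AND, UNION and OPT.

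Three questions remain. We do not know whether Theorem 4 holds for non-generic selectors or with order comparisons. We do not know whether LDQL without order is 2-closed over the Webs that are entirely reachable from one fixed URI. Finally, our lower bounds do not cover patterns with aggregation or string functions.

## A Proofs

Distances in a structure are measured in its Gaifman graph, which joins two elements if they occur together in a tuple of some relation. The *$d$-neighborhood* of a tuple is the substructure induced by the elements within distance $d$ of it, with the tuple distinguished. A formula is *$d$-local* if its quantifiers range over the $d$-neighborhood of its free variables. We use two standard facts about finite relational signatures [7,11].

**Gaifman's theorem.** Every first-order formula is equivalent to a Boolean combination of $d$-local formulas and *basic local sentences*. Such a sentence says, for some $d'\le d$, that there is a given number of elements at pairwise distance greater than $2d'$ that all satisfy a given $d'$-local formula. The radius $d$ is bounded by a function of the quantifier rank alone.

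**Composition.** For tuples of a fixed length there are finitely many first-order types of each quantifier rank. The type of a given rank of a disjoint union is determined by the types of that rank of its two parts.

### A.1 Proof of Lemma 1

We use induction on $q$, for all $s$ at once.

For $\langle\sigma,P\rangle$, take one rule for each set $Y$ of variables of $P$. Its body is $\langle\sigma,P\rangle[s;\theta]$, where $\theta$ maps $Y$ to fresh rule variables, and its head is $\theta$.

For UNION, take the rules of both operands. For projection, restrict the heads. For AND, combine every rule of one operand with every rule of the other, after renaming apart all rule variables except $x_0$. The combined rule has both bodies, the equality $\eta_1(?v)=\eta_2(?v)$ for each $?v$ on which both heads are defined, and the merged head.

For $\mathsf{SEED}\ U\ q'$, take the rules of $q'$ for $U$. For $\mathsf{SEED}\ ?v\ q'$, take the rules of $q'$ for $\{x\}$ with $x$ fresh, and add $\mathrm{uri}(x)$. If the head is defined on $?v$, add $\eta(?v)=x$. Otherwise extend the head by $?v\mapsto x$.

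Each step restates the semantics of the operator. ∎

### A.2 Proof of Lemma 2

This is the usual first-order translation of SPARQL (cf. [1]). All values in an answer occur in the dataset or in $C$, so they lie in the universe. The default graph contains $\langle a,p,b\rangle$ iff $X(a)\wedge E_p(a,b)$. There is a graph named $g$ iff $X(g)$, and it contains that triple iff $a=g\wedge E_p(a,b)$. The same holds for $t$.

Now use induction on $P$, for all $Y$ at once, with an extra free variable for the active graph inside GRAPH. UNION becomes a disjunction. AND becomes a disjunction of conjunctions, over all $Y_1\cup Y_2=Y$. OPT adds one more disjunct, saying that the tuple is an answer of the left operand and that, for each $Y_2$, the right operand has no compatible answer with domain $Y_2$. For fixed $Y$, filters and BIND contribute only (in)equalities, tests for constants and, in LDQL$^<$, order atoms. ∎

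### A.3 Proof of Theorem 1

Suppose that all answers of a seed-free query $q$ are maps $I\to\Delta_W$. A *complement* $\mathrm{co}(q)$ is a seed-free query whose answers are the remaining maps $I\to\Delta_W$.

If $q_1,q_2$ have a live interface $I$, the domains of an answer of $q_1$ and an answer of $q_2$ meet exactly in $I$. Hence $q_1\ \mathsf{OPT}\ q_2$ is expressed by

$$(q_1\ \mathsf{AND}\ q_2)\ \mathsf{UNION}\ \big(q_1\ \mathsf{AND}\ \mathrm{co}(\pi_Iq_2)\big),$$

and it suffices to construct complements. Define

$$\mathrm{here}(?x)=\langle\varepsilon,\mathsf{GRAPH}\ ?x\ \{\}\rangle,\qquad \mathrm{live}(?x)=\mathsf{SEED}\ ?x\ \mathrm{here}(?x).$$

The first query returns the live seeds, and the second returns all live URIs. The pattern

$$\mathrm{none}=(\{\}\ \mathsf{OPT}\ (\mathsf{GRAPH}\ ?g\ \{\}))\ \mathsf{FILTER}\ \neg\mathrm{bound}(?g)$$

returns the empty mapping if the dataset has no named graph, and nothing otherwise.

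Let $I=\{?x\}$. From a live $u$, the LPE $e=\langle ?x,\mathrm{here}(?x)\ \mathsf{AND}\ q\rangle$ returns $u$ if $\{?x\mapsto u\}$ is an answer of $q$, and nothing otherwise. So we can take

$$\mathrm{co}(q)=\mathrm{live}(?x)\ \mathsf{AND}\ (\mathsf{SEED}\ ?x\ \langle e,\mathrm{none}\rangle).$$

For $I=\emptyset$, take $\pi_\emptyset\,\mathrm{co}(\mathrm{live}(?x)\ \mathsf{AND}\ q)$. This is correct because $\Delta_W\neq\emptyset$. Both constructions work in all three languages.

For $I=\{?x,?y\}$, let $\mathrm{step}_q=\langle ?y,\mathrm{here}(?x)\ \mathsf{AND}\ q\rangle$. From a live $u$, it returns the $v$ for which $(u,v)$ is an answer of $q$. In LDQL$^\neg$ we can take $\mathrm{co}(q)=\mathsf{SEED}\ ?x\ \langle\neg\mathrm{step}_q,\mathsf{GRAPH}\ ?y\ \{\}\rangle$. ∎

### A.4 Proof of Theorem 2

By A.3, it suffices to complement a query $q$ with $I=\{?x,?y\}$. Let $\mathrm{occ}(?y)$ be the UNION of the three triple patterns that have $?y$ in one position and fresh variables in the others. The pattern

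$$\mathrm{miss}(?y)=\big(\mathrm{occ}(?y)\ \mathsf{OPT}\ ((\mathsf{GRAPH}\ ?y\ \{\})\ \mathsf{AND}\ (\mathsf{GRAPH}\ ?g\ \{\}))\big)\ \mathsf{FILTER}\ \neg\mathrm{bound}(?g)$$

binds $?y$ to the terms that occur in the dataset and name no graph. Let $?w$ be the variable of the queries $K_i$. We take the UNION of the queries

$$\mathrm{live}(?y)\ \mathsf{AND}\ \pi_{\{?x,?y\}}\big(\mathsf{SEED}\ ?x\ \big\langle\,\mathrm{step}_q\,|\,\langle ?w,K_i\rangle,\ \mathrm{miss}(?y)\big\rangle\big)\qquad(1\le i\le h).$$

If one of them returns $(u,v)$, then $u$ and $v$ are live and $v$ was not selected from $u$. So $(u,v)$ is not an answer of $q$. Conversely, let $(u,v)$ be a pair of live URIs that is not an answer, with $v\notin U_0$. Choose $i$ as in Definition 3. Then $v$ is mentioned by a selected URI and is not itself selected, so the $i$-th query returns $(u,v)$.

It remains to cover $v\in U_0$. For each $c\in U_0$, put $q_c=\mathsf{SEED}\ \{c\}\ \mathrm{here}(?y)$ and add $q_c\ \mathsf{AND}\ \mathrm{co}(\pi_{\{?x\}}(q\ \mathsf{AND}\ q_c))$ to the union, using the unary complement from A.3. ∎

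### A.5 Proof of Corollary 1

The LPE $\mathrm{all}=\langle ?x,\mathrm{live}(?x)\rangle$ selects every live URI. Over this selection, the pattern

$$M(?x,?y)=\big((\mathsf{GRAPH}\ ?y\ \mathrm{occ}(?x))\ \mathsf{AND}\ (\mathsf{GRAPH}\ ?x\ \{\})\big)\ \mathsf{FILTER}\ ?x\ne\,?y$$

says that the live URI $?x$ is mentioned by a different live URI $?y$. Use fresh auxiliary variables in each copy of $M$. Then

$$P=\Big(M(?x,?y)\ \mathsf{OPT}\ \big((M(?x,?y)\ \mathsf{AND}\ M(?x,?z))\ \mathsf{FILTER}\ ?z<\,?y\big)\Big)\ \mathsf{FILTER}\ \neg\mathrm{bound}(?z)$$

says that $?y$ is the least such URI, which we call the *parent* of $?x$. Let

$$q_\uparrow=\pi_{\{?x,?y\}}\big(\mathsf{SEED}\ ?g\ \langle\mathrm{all},P\ \mathsf{FILTER}\ ?x<\,?y\rangle\big),\qquad e=\mathrm{step}_{q_\uparrow}.$$

From a live $v$ there is at most one $e$-step, and it leads to a larger URI. So the maximal chain of $e$-steps from $v$ has a finite length $h_\uparrow(v)$. The URIs with $h_\uparrow=0$ are returned by $\mathrm{co}(\pi_{\{?x\}}q_\uparrow)$. Those with even $h_\uparrow$ are therefore returned by

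$$\pi_{\{?w\}}\big((\mathsf{SEED}\ ?w\ \langle(e/e)^*,\mathsf{GRAPH}\ ?x\ \{\}\rangle)\ \mathsf{AND}\ \mathrm{co}(\pi_{\{?x\}}q_\uparrow)\big),$$

and those with odd $h_\uparrow$ by its complement. Define $h_\downarrow$ and two more queries in the same way, with the filter $?y<\,?x$.

In a $U_0$-linked Web, every live $v\notin U_0$ has a parent $w$. If $v<w$, then $h_\uparrow(v)=h_\uparrow(w)+1$. Otherwise $h_\downarrow(v)=h_\downarrow(w)+1$. So one of the four queries returns $w$ and not $v$, and Theorem 2 applies. ∎

### A.6 Proof of Theorem 3

Fix an LDQL query and its set $C$. For a prime $n$, let $W_1$ be the plain Web that consists of one directed $p$-cycle of $n$ live URIs, and let $W_2$ consist of two such cycles. All live URIs are chosen outside $C$. We write $u+j$ for the URI $j$ steps after $u$. Throughout, $n$ is sufficiently large in terms of the query.

A **$\rho$-move** from $W$ to $W'$, where $W,W'\in\{W_1,W_2\}$, is a finite injective partial map $\lambda$ on $\mathcal U\cup C$ such that:

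1. $\lambda$ fixes the elements of $C$ in its domain, sends other dead URIs to dead URIs outside $C$, and sends live URIs to live URIs;
2. for live $a,b$ in its domain and $|j|\le\rho$, we have $b=a+j$ iff $\lambda b=\lambda a+j$;
3. URIs on a common cycle are sent to a common cycle.

A $2\rho$-move with a bounded domain extends to a $\rho$-move on any one further element $w$. If $w=a+j$ with $a$ in the domain and $|j|\le\rho$, put $\lambda w=\lambda a+j$. For any other live $w$, choose an image at distance greater than $\rho$ from all previous images, on the cycle required by (3) if there is one. A constant is sent to itself, and any other dead URI to an unused dead URI outside $C$. By iteration, a $2^k\rho$-move extends to a $\rho$-move on $k$ further elements.

We prove two claims by simultaneous induction on subexpressions. In both, $\rho$ does not depend on $n$.

**(a)** For each LPE $e$ there is $\rho$ such that $v\in[\![e]\!]^u_W$ implies $\lambda v\in[\![e]\!]^{\lambda u}_{W'}$, for every $\rho$-move $\lambda$ defined on $u,v$.

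**(b)** For each rule of a query, for the seed $\emptyset$ or $\{x_0\}$, there is $\rho$ such that if $\nu$ satisfies the rule in $W$, then $\lambda\circ\nu$ satisfies it in $W'$, for every $\rho$-move $\lambda$ defined on the values of $\nu$.

By Lemma 1, the values of a satisfying valuation lie in $\mathcal U\cup C$.

*Consequences of (a).* Suppose that (a) holds for $e$ with bound $\rho_e$. Translations from one cycle to another, or to itself, are moves. So the set

$$J_e=\{j\in\mathbb Z_n: u+j\in[\![e]\!]^u\}$$

depends neither on the live URI $u$ nor on the Web. Call an offset *far* if it lies outside $[-\rho_e,\rho_e]$. By (a), $J_e$ contains all far offsets or none. Say that $e$ *crosses* if in $W_2$ it leads from some URI to a URI on the other cycle. In that case, again by (a), it leads from every live URI to the whole other cycle, and $J_e$ contains all far offsets.

*Proof of (a).* For $\varepsilon$ and for link patterns, the result from $u$ is $u+J$ for a fixed $J\subseteq\{0,1\}$, so $\rho=1$ works. The case $e_1|e_2$ is immediate. For $e_1/e_2$ and $[e_1]$, extend the move to the witnessing URI. For $\langle ?v,q\rangle$, extend it to the values of a witnessing valuation and use (b).

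For $e^*$ we use $\rho_e$. Let $v\in[\![e^*]\!]^u_W$. The case $v=u$ is trivial. If $v$ is dead, then $v\in[\![e]\!]^w_W$ for some live $w$. The map $w\mapsto\lambda u$, $v\mapsto\lambda v$ is a move, so $\lambda v\in[\![e]\!]^{\lambda u}_{W'}$.

Now let $v\ne u$ be live. Then some $e$-step joins two different live URIs, so $J_e$ contains a nonzero offset. Since $n$ is prime, $e^*$ leads from $\lambda u$ to its entire cycle. If $\lambda v$ is not on that cycle, then by (3) $v$ is not on the cycle of $u$. In this case $e$ crosses, and again $\lambda v$ is reached.

*Proof of (b).* Moves preserve equality atoms and uri atoms. Consider a pattern atom for $\langle e,P\rangle$, and let $\bar a$ be the tuple of values that $\nu\circ\theta$ assigns. If the seed contains no live URI, both datasets are empty and $\bar a$ consists of constants, so the atom is preserved. Otherwise the seed is one live URI $u$. Let $X$ and $X'$ be the sets of live URIs selected from $u$ and from $\lambda u$.

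Suppose that $J_e$ has no far offset. Then $e$ does not cross, and $u+j\mapsto\lambda u+j$ is an isomorphism between the two datasets. The live entries of $\bar a$ are within distance $\rho_e+1$ of $u$. A $(\rho_e+1)$-move agrees with the isomorphism on them, so it preserves the atom.

Suppose instead that $J_e$ has all far offsets. Delete from $W$ any cycle disjoint from $X$, and from $W'$ any cycle disjoint from $X'$. The datasets do not change. No entry of $\bar a$ or $\lambda\bar a$ is deleted: if $e$ crosses, nothing is deleted, and otherwise the live entries of $\bar a$ lie on the cycle of $u$ and (3) applies. In the resulting structures $\mathfrak A$ and $\mathfrak A'$, the only unselected live URIs are $u+j$, respectively $\lambda u+j$, for $j\notin J_e$. All these $j$ satisfy $|j|\le\rho_e$.

Let $d$ be the Gaifman radius of the formula that Lemma 2 gives for the atom, and take $\rho=2d+1+\rho_e$. By (2), the map $a+j\mapsto\lambda a+j$, for live entries $a$ and $|j|\le d$, gives an isomorphism between the $d$-neighborhoods of $\bar a$ and $\lambda\bar a$.

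The two structures also satisfy the same relevant basic local sentences. Up to isomorphism, they differ at most by one fully selected cycle. The points of that cycle have the same $d$-neighborhood as the points of the cycle of $u$ that are far from $u$, and for large $n$ the latter include as many pairwise distant points as the sentences ask for. By Gaifman's theorem, the atom is preserved.

*Conclusion.* The empty map is a move in both directions, and it extends to the values of any satisfying valuation. By (b), each answer from $\emptyset$ over one of the two Webs yields an answer with the same domain over the other. But $R_2$ has an answer that leaves $?z$ unbound over $W_2$ and none over $W_1$. Likewise, non-reachability and connectivity each have an answer over exactly one of the two Webs. ∎

### A.7 Proof of Theorem 4

Let $V=\mathbb F_2^n$. The group $\mathrm{GL}(V)$ acts on vectors, and on linear functionals by $gf=f\circ g^{-1}$. A *partial isometry* is an injective partial map $\kappa$ that sends nonzero vectors to nonzero vectors and nonzero functionals to nonzero functionals, and satisfies $(\kappa f)(\kappa v)=f(v)$. We need a Witt-type extension property.

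**Fact.** *A partial isometry defined on at most two functionals and at most two vectors is the restriction of an element of $\mathrm{GL}(V)$.*

*Proof.* Over $\mathbb F_2$, two distinct nonzero elements are linearly independent. So the $s\le2$ functionals, and their images, define surjections $\Phi,\Phi':V\to\mathbb F_2^s$. Moreover, $\kappa$ extends to a linear isomorphism $g:Y\to Y'$ between the spans of the vectors and of their images, and $\Phi'g=\Phi$ on $Y$. Thus $g$ maps $Y\cap\ker\Phi$ onto $Y'\cap\ker\Phi'$. The kernels have equal dimension, so $g$ extends to an isomorphism $Y+\ker\Phi\to Y'+\ker\Phi'$ that maps kernel onto kernel. Finally, take a basis of a complement of $\Phi(Y)=\Phi'(Y')$ in $\mathbb F_2^s$, and send a $\Phi$-preimage of each basis element to a $\Phi'$-preimage. The result lies in $\mathrm{GL}(V)$ and satisfies $\Phi'g=\Phi$. ∎

Suppose that $q$ expresses $R_3$. Include the constants of its selectors in $C$. Let $k\ge3$ bound the number of variables in its rules, and let $d$ bound the Gaifman radii of the formulas for their pattern atoms. Put $n=2k$ and $m=2d+2$.

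*The Web.* The plain Web $W$ has an edge $r\xrightarrow{p}a_f$ for every nonzero functional $f$. For every pair $(f,v)$ with $f(v)=1$, it has a $p$-path

$$a_f\to c_{f,v,1}\to\dots\to c_{f,v,m}\to b_v .$$

Exactly these URIs are live, and all except $r$ lie outside $C$. We call $f$ and $v$ the *indices* of the URIs in whose names they appear. Through the indices, $\mathrm{GL}(V)$ acts on $W$ by automorphisms that fix all other terms.

Take distinct nonzero functionals $f_1,f_2,f_3$ with sum zero. No vector has value $1$ under all three, so the URIs $a_{f_i}$ have no common descendant. Hence $R_3$ has an answer with $?x_i\mapsto a_{f_i}$ and $?z$ unbound. Fix a rule and a valuation $\nu$ that produce this answer.

*Moving the valuation.* Let $F=\{f_1,f_2,\dots\}$ and $Z=\{v_1,v_2,\dots\}$ be the functionals and vectors that are indices of values of $\nu$. Each set has at most $k$ elements. With the standard basis $\mathbf e_j$ and its dual basis $\mathbf e_j^*$, put

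$$v_j'=\mathbf e_j,\qquad f_i'=\mathbf e^*_{k+i}+\sum_j f_i(v_j)\,\mathbf e_j^* .$$

This is a partial isometry, and the $f_i'$ are linearly independent. Let $\nu'$ result from $\nu$ by applying it to all indices.

We show that $\nu'$ satisfies the rule. This gives a contradiction. Indeed, $\nu'$ then produces an answer with $?x_i\mapsto a_{f_i'}$ and $?z$ unbound, although some vector has value $1$ under $f_1',f_2',f_3'$.

Equality atoms and uri atoms are clearly preserved. Fix a pattern atom, and let $X$ and $X'$ be its selected sets under $\nu$ and $\nu'$. We choose an element $g$ and a subgroup $H$ of $\mathrm{GL}(V)$ as follows.

- Suppose that the seed under $\nu$ is a URI $u$ with indices, and let $u'$ be the seed under $\nu'$. By the Fact, there is $g$ with $gu'=u$. Let $H$ be the stabilizer of $u$.
- Otherwise the seed is the same under both valuations, and its only possible live member is $r$. Let $g$ be the identity and $H=\mathrm{GL}(V)$.

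By genericity, $gX'=X$ and $H$ preserves $X$. So $g$ is an isomorphism from $\mathfrak A(W,X')$ to $\mathfrak A=\mathfrak A(W,X)$.

Let $\kappa$ be the partial isometry $f\mapsto gf'$, $v\mapsto gv'$ on $F\cup Z$. It fixes the indices of the seed, and there is at most one of each kind. Applying the Fact to these indices together with $f$, with $v$, or with both, we obtain:

($*$) On each $f\in F$, each $v\in Z$, and each pair $(f,v)\in F\times Z$, the map $\kappa$ agrees with some element of $H$.

Let $\bar a$ be the values of the atom under $\nu$. By Gaifman's theorem, it suffices to show that $\bar a$ and $\kappa\bar a$ have isomorphic $d$-neighborhoods in $\mathfrak A$.

*Cutting the paths.* Obtain $\mathfrak B$ from $\mathfrak A$ by deleting the middle edge $c_{f,v,d+1}\to c_{f,v,d+2}$ of every path with $(f,v)\notin F\times Z$. Obtain $\mathfrak B'$ in the same way using $\kappa F\times\kappa Z$. Both ends of an edge deleted in $\mathfrak B$ are at distance greater than $d$ from $\bar a$, so $\bar a$ has the same $d$-neighborhood in $\mathfrak B$ as in $\mathfrak A$. The same holds for $\kappa\bar a$ and $\mathfrak B'$. It remains to find an isomorphism $\mathfrak B\to\mathfrak B'$ that takes $\bar a$ to $\kappa\bar a$.

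By ($*$), $\kappa$ extends to a permutation $\alpha$ of the nonzero functionals and vectors that keeps each of them in its $H$-orbit. Fix the constants, map $a_f$ to $a_{\alpha f}$ and $b_v$ to $b_{\alpha v}$, and map each uncut path $(f,v)$ to the path $(\kappa f,\kappa v)$. By ($*$) and the choice of $\alpha$, this preserves membership in $X$.

Let the *color* of a path be the word that records which of its $m$ inner URIs lie in $X$. Since $f$ and $\alpha f$ lie in one $H$-orbit, equally many paths of each color leave $a_f$ and $a_{\alpha f}$ in $\mathfrak A$. The uncut paths at $a_f$ in $\mathfrak B$ have just been matched with those at $a_{\alpha f}$ in $\mathfrak B'$, preserving colors. (If $f\notin F$, there are none on either side.) So the cut paths at these two URIs can also be matched by color, and we map their first halves accordingly. In the same way, and independently, we map the second halves of the cut paths at each $b_v$ to those at $b_{\alpha v}$. This completes the isomorphism. ∎

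### A.8 Proof of Theorem 5

Suppose that $q$ expresses $R_{\rm lit}$, and let $k$ bound the number of variables in its rules. Lemma 2 gives a formula for each pattern atom. Let $d$ be a Gaifman radius for all formulas whose quantifier rank is at most twice the largest rank among these. Put $m=(k+1)(2d+2)$. Only $n$ will grow.

*The Web.* Let $[n]=\{1,\dots,n\}$. The plain Web $W$ has the live URIs $r$ and $v_{i,s}$, for $i\in[n]$ and $0\le s\le m$. For every $i$ it has the $p$-path

$$r\to v_{i,0}\to\dots\to v_{i,m}.$$

For all $A,B\subseteq[n]$ there is a literal $\ell_{A,B}$. It receives $t$-edges from $r$, from $v_{i,0}$ for $i\in A$, and from $v_{i,m}$ for $i\in B$. Thus

$$\{?x\mapsto\ell_{A,B}\}\text{ is an answer of }R_{\rm lit}\iff A\cap B=\emptyset. \tag{1}$$

The finite set $C$ divides the remaining URIs into finitely many intervals, and likewise the literals. We fix an infinite interval of each kind and take all new names from these two. We choose the names so that the $v_{i,s}$ are ordered lexicographically by $(s,i)$, and the $\ell_{A,B}$ lexicographically by $(A,B)$, for some linear order on subsets of $[n]$.

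*Splitting the literals.* Given the selected sets of the pattern atoms of a rule, we define a structure $\mathfrak M$. Its elements are the constants, the URIs $v_{i,s}$, and a *left* and a *right* copy of every subset of $[n]$. The URI $v_{i,s}$ has level $s$, left sets have level $-1$, and right sets have level $m+1$. The relations of $\mathfrak M$ are:

- the edges $v_{i,s}\to v_{i,s+1}$;
- membership between $v_{i,0}$ and the left sets containing $i$, and between $v_{i,m}$ and the right sets containing $i$;
- the linear order within each level;
- unary relations for each level, each constant and each selected set.

Constants are isolated in $\mathfrak M$, and the binary relations join only equal or adjacent levels.

Represent $\ell_{A,B}$ by the left set $A$ and the right set $B$. Then equality and all relations of $\mathfrak A(W,X)$ are quantifier-free definable in $\mathfrak M$. For instance, the $p$-successors of $r$ are the elements of level $0$, and the order between URIs of different levels is read off from the level predicates. A quantifier over terms becomes a case distinction between one quantifier and a pair of quantifiers. So, once we specify which of its values are literals $\ell_{A,B}$, each pattern atom becomes a formula over $\mathfrak M$ of at most twice the original rank. These finitely many formulas do not depend on $n$. Fix Gaifman normal forms of radius at most $d$ for them, and let $\gamma$ bound the quantifier rank of the local formulas that occur.

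*Traces.* For every $A\subseteq[n]$, choose a rule and a valuation $\nu_A$ that produce $\{?x\mapsto\ell_{A,[n]\setminus A}\}$. The *trace* of $A$ records the rule and, for each rule variable, one of the following:

- its value, if that is a constant or some $v_{i,s}$;
- the fact that its value is one of the new literals;
- the fact that its value is some other term.

Values of the third kind lie outside the universe of $\mathfrak A(W,X)$, so in pattern atoms they can only be dead seeds. There are $O(n^k)$ traces. A trace determines all live seeds, hence all selected sets, and hence $\mathfrak M$. Nothing else about the selectors will be used.

The values $v_{i,s}$ in a trace occupy at most $k$ levels. Add the levels $-1$ and $m+1$. By the choice of $m$, two consecutive levels in this list differ by more than $2d+1$. Fix such a gap for each trace.

The gap splits the tuple that represents $\nu_A$ in $\mathfrak M$ into a left part, to which we also assign the constants, and a right part. Every new literal contributes one set to each part. The $d$-neighborhood of the tuple is the disjoint union of the $d$-neighborhoods of its two parts. Let the *right type* of $A$ be the rank-$\gamma$ type of the neighborhood of the right part. The number of right types does not depend on $n$.

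*Cut and paste.* For large $n$, there are $A\ne A'$ with the same trace and the same right type. Define a valuation $\nu$ as follows. If $\nu_A(x)=\ell_{A_1,B_1}$ and $\nu_{A'}(x)=\ell_{A_2,B_2}$, let $\nu(x)=\ell_{A_1,B_2}$. On all other variables, let $\nu$ agree with $\nu_A$.

The equality atoms and uri atoms hold under $\nu$, since they hold under both $\nu_A$ and $\nu_{A'}$. The seeds are those of $\nu_A$, so $\mathfrak M$ is unchanged, and so are the truth values of the basic local sentences. The left part of $\nu$ is that of $\nu_A$, and the neighborhoods of their right parts have the same type. By composition, $\nu$ and $\nu_A$ agree on the local formulas. Hence $\nu$ satisfies the rule.

The valuation $\nu$ produces $\{?x\mapsto\ell_{A,[n]\setminus A'}\}$, so (1) gives $A\subseteq A'$. By symmetry $A'\subseteq A$, a contradiction. ∎

### A.9 Proof of Proposition 1

Let $W$ be plain, and let $O$ consist of its live URIs and the objects of its triples. Define a Web $W^\sharp$ with the same live URIs, in which $u$ retrieves

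$$G_u=\mathrm{doc}(u)\ \cup\ \big((\Delta_W\setminus\{u\})\times\{p,t\}\times O\big).$$

The edges of Section 2.2 are unchanged, so $R_3$ and $R_{\rm lit}$ have the same answers over $W^\sharp$ as over $W$. Every automorphism of $W$ that fixes $C$ is an automorphism of $W^\sharp$.

We claim that Lemma 2 holds for patterns with property paths over $\mathrm{dataset}_{W^\sharp}(X)$, once $\mathfrak A(W,X)$ is expanded by a fixed number of unary relations on $\Delta_W$. These relations will be independent of $X$ and invariant under the automorphisms just mentioned.

The default graph is empty if $X=\emptyset$, equals $G_u$ if $X=\{u\}$, and equals the full graph $\Delta_W\times\{p,t\}\times O$ otherwise. The named graphs are of the form $G_u$. All these graphs are first-order definable, with $u$ as a parameter, so only path patterns need attention.

For $G_u$, classify each element $a$ of the universe by which constant it is, if any, and by the truth values of

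$$a=u,\qquad a\in\Delta_W,\qquad a\in O,\qquad E_p(u,a),\qquad E_t(u,a).$$

For the empty and the full graph, omit the conditions that involve $u$. The classes are first-order definable. Whether a triple belongs to the graph depends only on the classes of its components. So every class-preserving permutation preserves the graph and fixes the constants, and therefore preserves the matches of each path pattern.

Consequently, whether a tuple is a match depends only on the classes of its at most two entries and on whether they are equal. The matches are thus described by one of boundedly many tables. For each path pattern and each table, add a unary relation containing the $u$ for which $G_u$ has that table. In the same way, record the tables of the empty and the full graph at every live URI. Each path pattern is now defined by a formula that does not depend on $W$, which proves the claim.

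We now repeat A.7 and A.8, evaluating the query over $W^\sharp$ and using the expanded structures. In A.8, the new relations become unary relations of $\mathfrak M$, and nothing else changes. In A.7, the map $g$ preserves them. So does the isomorphism $\mathfrak B\to\mathfrak B'$, because it keeps every URI in its $\mathrm{GL}(V)$-orbit: by the Fact, the $a_f$ form one orbit, as do the $b_v$ and, for each $s$, the $c_{f,v,s}$. ∎
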